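# Robust Linear Optimization with Unknown Distributions: Order-optimal budgets from samples of independent bounded coefficients with known means

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Paschalidis and Kang bounded the probability that a solution of the Bertsimas–Sim robust linear program violates a constraint whose $n$ uncertain coefficients have known symmetric distributions. We replace this knowledge by $N\ge1$ observations of each coefficient. The coefficients are independent, with known means and bounded ranges, and each is either symmetric or multiplies a nonnegative variable. For risk $\epsilon\le0.1$ and confidence $1-\delta\ge0.9$, we give an explicit safe budget of uncertainty whose excess over the smallest safe budget is bounded independently of $n$. When $\epsilon,\delta$ are fixed and the total variance is large, one observation per coefficient therefore certifies a smaller budget than the earlier bound does with the exact distributions. We prove that our worst-case excess is optimal up to absolute constants, jointly in $n,N,\epsilon,\delta$. For $\delta\ge\epsilon$ and large $n$, it has order $1+\log(1/\epsilon)/\log(N+1)$. We apply the result to inventory control.

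***Index Terms*—** Robust optimization, Linear programming, Data uncertainty, Minimax estimation, Inventory control.

## I. Introduction

A linear program (LP) with uncertain coefficients needs a safety margin, and unnecessary margin costs objective value. In the model of Bertsimas and Sim [1], the margin of a constraint is set by one number, the *budget* $\Gamma$. One would like the smallest budget that keeps the violation probability at or below a given $\epsilon$.

The bounds of [1] are distribution-free. Paschalidis and Kang [2, Theorem II.5] sharpen the exponential bound of [1] by using the moment generating functions of the coefficients. Guzman, Matthews and Floudas [3] give further bounds for known symmetric and asymmetric distributions. Bertsimas, den Hertog and Pauphilet [4] treat general uncertainty sets under sub-Gaussian assumptions. Bertsimas et al. [5] reduce conservatism through a central limit theorem with known variances, which leaves an approximation error in the guarantee.

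Other work starts from observations. The scenario approach [6] and the calibration method of [7] need at least of order $1/\epsilon$ of them. Bertsimas, Gupta and Kallus [8] build uncertainty sets from confidence regions, using one region per marginal in the independent case. Fairbrother, Goerigk and Zeng [9] fit budgeted sets to scenarios, with geometric guarantees. To our knowledge, it has not been determined how close a budget computed from data can come to the smallest safe one.

We answer this question for independent bounded coefficients with known means and $\epsilon,\delta\le0.1$. Suppose that each coefficient is symmetric or multiplies a nonnegative variable.

- Theorem II.3 strengthens [2, Theorem II.5]. It needs only observations, yet its budget is within a dimension-free term of the best that *any* valid a priori bound could certify from the exact distributions. For fixed $\epsilon$, the budget of [2] has an excess of order $\sqrt V$ as the total normalized variance $V$ grows.
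- Theorem II.8 shows that no procedure has a worst-case excess of smaller order. In an asymptotic regime it also identifies the leading constant.

Proposition II.9 shows that the answer changes when the symmetry-or-sign condition is dropped.

Section II contains the bounds and their proofs. Section III treats inventory control with *Quality of Service (QoS)* constraints, and Section IV concludes.

## II. Robust Linear Optimization

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### A. Data Uncertainty and the Smallest Safe Budget

Consider the LP $\max\{\mathbf c'\mathbf x:\mathbf{Ax}\le\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u\}$. We fix one row $\mathbf a'\mathbf x\le b$ and drop its index. Its uncertain elements are
$$a_j=\bar a_j+\hat a_j\eta_j,\qquad j=1,\dots,n.$$
Here $\bar a_j$ and $\hat a_j>0$ are known. The $\eta_j\in[-1,1]$ are independent with mean zero, and their distributions may all differ. Let $S=\sum_j\eta_j$ and $V=\operatorname{Var}S$.

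Put $\beta_j=\hat a_j|x_j|$. For $\Gamma\in[0,n]$, the robust constraint of [1], in its dual form, is
$$\bar{\mathbf a}'\mathbf x+\min_{y\ge0}\Big\{\Gamma y+\sum_{j=1}^n(\beta_j-y)^+\Big\}\le b.\tag{1}$$
The following is weaker than the symmetry assumption of [1], [2].

**Assumption A** *For each $j$, either $\eta_j$ is symmetric or $l_j\ge0$.*

The next reduction is essentially that of [1].

**Lemma II.1** *Under Assumption A, every $\mathbf x\in[\mathbf l,\mathbf u]$ satisfying (1) has*
$$P[\mathbf a'\mathbf x>b]\le\sup_{\boldsymbol\gamma\in[0,1]^n}P[\boldsymbol\gamma'\boldsymbol\eta>\Gamma].$$
*No smaller bound holds for the robust optimal solutions of all such LPs.*

*Proof:* By Assumption A, $(\mathbf a-\bar{\mathbf a})'\mathbf x$ is distributed as $\sum_j\beta_j\eta_j$. Let $y$ attain the minimum in (1). Since $\eta_j\le1$, the violation probability is at most $P[\sum_j\min(\beta_j,y)\eta_j>\Gamma y]$. This is zero if $y=0$. Otherwise take $\gamma_j=\min(\beta_j/y,1)$.

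Conversely, take $\bar a_j=0$, $\hat a_j=1$, $b=\Gamma$ and $\mathbf l=\mathbf u=\boldsymbol\gamma$. The robust solution is $\boldsymbol\gamma$, with violation probability $P[\boldsymbol\gamma'\boldsymbol\eta>\Gamma]$. ∎

Fix $\epsilon,\delta\in(0,0.1]$ for the rest of the paper, and write $q(X)=\min\{y:P[X>y]\le\epsilon\}$. By Lemma II.1, the *smallest safe budget* is
$$\Gamma^*=\sup_{\boldsymbol\gamma\in[0,1]^n}q(\boldsymbol\gamma'\boldsymbol\eta).$$
No valid a priori (solution-independent) bound can certify a budget below $\Gamma^*$.

### B. Bounds on the Constraint Violation Probability

Define
$$\Lambda(\theta)=\sum_j\log E[e^{\theta\eta_j}],\qquad Q(s)=\inf_{\theta>0}\frac{s+\Lambda(\theta)}{\theta}.$$
Solved for $\Gamma$, the bound of Paschalidis and Kang reads as follows.

**Theorem II.2 ([2, Theorem II.5])** *If all $\eta_j$ are symmetric and $\Gamma\ge Q(s)$, a robust optimal solution violates the constraint with probability at most $e^{-s}$.*

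Evaluating $Q$ requires all $n$ distributions. We assume only the following.

**Assumption B** *We observe $N\ge1$ independent copies $\boldsymbol\eta^{(1)},\dots,\boldsymbol\eta^{(N)}$ of $\boldsymbol\eta$, independent of $\boldsymbol\eta$.*

Let $\bar\Phi$ be the standard normal tail, define $z$ by $\bar\Phi(z)=\epsilon$, and set
$$t=\frac{z^2}2,\quad L=\log\frac1\epsilon,\quad D=\log\frac1\delta,\quad \omega=L+D+\log N,\quad \alpha=\sqrt{\frac{\omega}{Nt}}.$$
With $\varphi(y)=e^y-1-y$ and $g(\theta)=\alpha\theta e^{\theta/2}$, define
$$\hat\Lambda(\theta)=\sum_{j=1}^n\log\Big(1+\frac1N\sum_{k=1}^N\varphi(\theta\eta_j^{(k)})\Big),\qquad
\hat Q(s)=\inf_{\theta>0:\ g(\theta)<1/2}\ \frac{s+\hat\Lambda(\theta)}{\theta(1-2g(\theta))}.$$
Our budget requires two one-dimensional minimizations:
$$\hat\Gamma=\min\big\{n,\ \sqrt{2nL},\ \hat Q(L),\ \hat Q(t)+9\big\}.$$
Its accuracy is measured by
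$$\rho=1+\frac{L}{\log(1+\sqrt K)},\qquad K=\frac{NL}{L+D}.$$

**Theorem II.3** *Let Assumption B hold. With probability at least $1-\delta$ over the observations, all of the following are true.*

*(a) Under Assumption A, for all $s\ge t$, all $\Gamma\in[0,n]$ and all $\mathbf x\in[\mathbf l,\mathbf u]$ satisfying (1),*
$$P[\mathbf a'\mathbf x>b]\le\begin{cases}e^{-s}&\text{if }\Gamma\ge\hat Q(s),\\ \bar\Phi(\sqrt{2s})&\text{if }\Gamma\ge\hat Q(s)+9.\end{cases}$$

*(b) $\Gamma^*\le\hat\Gamma\le q(S)+C\rho\le\Gamma^*+C\rho$.*

*(c) $\hat\Gamma\le Q(L)-(\sqrt{2L}-z)\sqrt V+C(L+\rho)$.*

In (a), $\mathbf x$ may depend on the observations. The law of large numbers gives $\limsup_{N\to\infty}\hat Q(s)\le Q(s)$ almost surely, so the first bound recovers Theorem II.2 in the limit.

The quantity $\rho$ involves neither $n$ nor the distributions. If $\delta\ge\epsilon$, then $\rho\asymp1+L/\log(N+1)$. Since $z<\sqrt{2L}$, part (c) shows that $\hat\Gamma$ is below the budget $Q(L)$ of [2] once $V$ is large, even for $N=1$.

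The proof uses three lemmas. In proving them we assume $V>0$, since otherwise all $\eta_j$ vanish and the claims are trivial. Put
$$v=\Lambda'',\qquad I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta yv(y)\,dy.$$
The derivative of $(s+\Lambda(\theta))/\theta$ is $(I(\theta)-s)/\theta^2$.

Under the tilted measure $dP_\theta=e^{\theta S-\Lambda(\theta)}dP$, the $\eta_j$ remain independent and lie within 2 of their means. Their variances sum to $v(\theta)$, so their third absolute central moments sum to at most $2v(\theta)$. In particular,
$$|v'|\le2v.\tag{2}$$

**Lemma II.4** *For $\theta,s>0$:*

*(a) $\theta\Lambda'(\theta)\le2(1+\theta)I(\theta)$.*

*(b) $\sqrt{2sV}-s\le Q(s)\le\sqrt{2sV}+s/3$.*

*(c) $e^{2\theta}\Lambda(\theta)/\theta^2$ is nondecreasing, and $e^{-\theta}\hat\Lambda(\theta)/\theta^2$ is nonincreasing.*

*Proof:* (a) The ratio $I/\Lambda'$ is the mean of the density on $[0,\theta]$ proportional to $v$. By (2), $v(y)e^{2y}$ is nondecreasing. The mean is therefore at least that of the density proportional to $e^{-2y}$, namely
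$$\frac12-\frac{\theta}{e^{2\theta}-1}\ge\frac{\theta}{2(1+\theta)}.$$

(b) We have $\varphi(\theta y)\le y^2\varphi(\theta)$ for $|y|\le1$. Hence $\Lambda(\theta)\le V\varphi(\theta)\le V\theta^2/(2-2\theta/3)$ for $\theta<3$, and minimizing gives the upper bound. Integrating $v(y)\ge Ve^{-2y}$ twice gives $\Lambda(\theta)\ge V\varphi(-2\theta)/4\ge V\theta^2/(2+2\theta)$. Thus
$$\frac{s+\Lambda(\theta)}\theta\ge s\frac{1+\theta}{\theta}+\frac V2\frac{\theta}{1+\theta}-s\ge\sqrt{2sV}-s.$$

(c) The first claim follows from (2) and $\Lambda(\theta)/\theta^2=\int_0^1(1-y)v(y\theta)\,dy$. For the second, let $\hat\psi_j=N^{-1}\sum_k\varphi(\theta\eta_j^{(k)})$. For $|x|\le1$, the function
$$e^{-\theta}\varphi(\theta x)/\theta^2=x^2\int_0^1(1-y)e^{\theta(xy-1)}dy$$
is nonincreasing in $\theta$, hence so is $e^{-\theta}\hat\psi_j/\theta^2$. Unless $\hat\psi_j\equiv0$, the factor $\log(1+\hat\psi_j)/\hat\psi_j$ is also nonincreasing, because $\hat\psi_j$ increases with $\theta$. Multiply and sum over $j$. ∎

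The second lemma removes the slack in the Chernoff bound. It applies the classical method of tilting followed by normal approximation; see Talagrand [10] and Fan, Grama and Liu [11]. We need it only as a tool and do not optimize its constants.

We use the Berry–Esseen inequality with the constant of [12]. For a sum of independent centered variables $Y_j$ with total variance $\sigma^2$, the distribution function differs from that of $\mathcal N(0,\sigma^2)$ by at most $0.56\sum_jE|Y_j|^3/\sigma^3$.

We also use
$$M(u)=e^{u^2/2}\bar\Phi(u)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-uy-y^2/2}dy.$$
This function decreases, while $uM(u)$ increases and stays below 1. Numerically, $M(1)>0.26$, and $\epsilon\le0.1$ gives $t>0.8$ and $zM(z)>0.29$. Since $\epsilon=e^{-t}M(z)$, we have $t<L\le Ct$.

**Lemma II.5** *(a) For $s\ge t$ and $\boldsymbol\gamma\in[0,1]^n$,*
$$P[\boldsymbol\gamma'\boldsymbol\eta>Q(s)]\le e^{-s},\qquad P[\boldsymbol\gamma'\boldsymbol\eta>Q(s)+9]\le\bar\Phi(\sqrt{2s}).$$
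*(b) $Q(t)-C\le q(S)\le\Gamma^*\le Q(t)+9$.*

*Proof:* For $\theta>0$, let $Y=S-\Lambda'(\theta)$, $\sigma^2=v(\theta)$, $u=\theta\sigma$ and $r=\sqrt{2I(\theta)}$. By (2), the ratio $r/u$ lies in $[e^{-\theta},e^\theta]$. By the monotonicity properties of $M$, so does $M(u)/M(r)$. A change of measure gives
$$P[S>\Lambda'(\theta)+y]=e^{-I(\theta)}E_\theta[e^{-\theta Y};Y>y].\tag{3}$$

Under $P_\theta$, the probability that $Y$ lies in any given interval is within $2.24/\sigma$ of its $\mathcal N(0,\sigma^2)$ value. The same error bound holds for the expectation of $e^{-\theta(Y-y)}1\{Y>y\}$, which is a mixture of indicators of intervals. The normal value of this expectation is $M(u)$ at $y=0$ and at most $M(u)$ for $y>0$. Note also that $1/\sigma\le\theta e^\theta/r$.

(a) Each term of $\Lambda$ is nondecreasing on $[0,\infty)$, so replacing $\eta_j$ by $\gamma_j\eta_j$ cannot increase $Q$. It therefore suffices to treat $S$. The first inequality is Chernoff's.

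If $I(\theta)<s$ for all $\theta$, then $Q(s)=\lim_{\theta\to\infty}\Lambda(\theta)/\theta=\operatorname{ess\,sup}S$, and the second inequality is trivial. Otherwise choose $\theta$ with $I(\theta)=s$, so that $Q(s)=\Lambda'(\theta)$ and $r\ge z$. Then
$$P[S>Q(s)+9]\le e^{-s-9\theta}\Big(M(u)+\frac{2.24}\sigma\Big)\le\bar\Phi(r)e^{-8\theta}\Big(1+\frac{2.24\,\theta}{0.29}\Big)\le\bar\Phi(r).$$

(b) Only the first inequality remains. We claim that, with $A=136$,
$$P[S>\Lambda'(\theta)-10]>e^{-A\theta-I(\theta)}M(r)\qquad\text{whenever }r\ge1.\tag{4}$$

If $\theta\le1/25$, the expectation in (3) at $y=0$ is at least
$$M(r)(e^{-\theta}-9\theta e^\theta)\ge M(r)(1-11\theta)>M(r)e^{-22\theta}.$$
If $\theta>1/25$, we use $P_\theta[|Y|<10]\ge1/(3+3\sigma)$. This follows from Chebyshev's inequality when $\sigma\le8$. When $\sigma>8$, normal approximation gives the lower bound $(3.6-2.24)/\sigma$. Since $1+\sigma\le26re^\theta$ and $M(r)\le1/r$, the expectation in (3) at $y=-10$ is at least
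$$e^{-11\theta}M(r)/78>e^{-136\theta}M(r).$$
This proves (4).

Now choose $\theta$ with $I(\theta)+A\theta=t$. Then $r\le z$ and $Q(t)\le\Lambda'(\theta)+A$. If $r\ge1$, the right side of (4) is at least $e^{-t}M(z)=\epsilon$, so $q(S)\ge Q(t)-A-10$.

If $r<1$, then $A\theta>0.3$, and Lemma II.4(a) gives $Q(t)\le1+1/\theta+A\le C$. It then suffices to note that $q(S)\ge-3$. This follows from Cantelli's inequality if $V<9$ and from the Berry–Esseen inequality otherwise. ∎

Empirical log-moment generating functions have been studied for a single distribution with many observations [13], [14], and they are known to be reliable only on a limited range of $\theta$. Here there may be too few observations to estimate any one term of $\Lambda$. The next lemma controls the sum, with no dependence on $n$.

**Lemma II.6** *Write $g=g(\theta)$.*

*(a) With probability at least $1-\delta/2$, for all $\theta>0$ with $g<1/2$,*
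$$\hat\Lambda(\theta)\ge\Lambda(\theta)-2g\,(t+\Lambda(\theta)).$$
*(b) For each fixed $\theta>0$ with $g<1/2$, with probability at least $1-\delta/2$,*
$$\hat\Lambda(\theta)\le\Lambda(\theta)+g\,(t+\Lambda(\theta)).$$

*Proof:* Fix $\theta$. Each $\hat\psi_j$ is a sum of $N$ independent terms $X_{jk}\in[0,B]$, where
$$B=\frac{\varphi(\theta)}N\le\frac{\theta^2e^\theta}{2N}=\frac{g^2t}{2\omega}.\tag{5}$$
Its mean $\psi_j$ satisfies $1+\psi_j=Ee^{\theta\eta_j}$, because $E\eta_j=0$.

(a) *Step 1: one value of $\theta$.* Let $W=1+\hat\psi_j$, $\lambda>0$ and $\chi=(1+B)^{-\lambda-1}$. The variable $W-X_{jk}\ge1$ is independent of $X_{jk}$, and
$$W-X_{jk}\le W\le(1+B)(W-X_{jk}).$$
Hence $E[X_{jk}W^{-\lambda-1}]\ge\chi\,E[X_{jk}]\,E[W^{-\lambda-1}]$. Summing over $k$ and applying Jensen's inequality,
$$EW^{-\lambda}\ge(1+\chi\psi_j)EW^{-\lambda-1}\ge(1+\chi\psi_j)(EW^{-\lambda})^{1+1/\lambda}.$$
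Thus $\log EW^{-\lambda}\le-\lambda\log(1+\chi\psi_j)\le-\lambda\chi\log(1+\psi_j)$. Since $\chi\ge1-(\lambda+1)B$, summing over $j$ gives
$$\log Ee^{-\lambda\hat\Lambda}\le-\lambda(1-B)\Lambda+\lambda^2B\Lambda.$$

By Chernoff's inequality, $\hat\Lambda<(1-B)\Lambda-y$ has probability at most $\exp(-y^2/(4B\Lambda))$ for $y>0$. Take $y=g(t+\Lambda)$ and put $\xi=\log(\Lambda/t)$. By (5), the inequality
$$\hat\Lambda\ge(1-B-g)\Lambda-gt\tag{6}$$
fails with probability at most
$$\exp\Big(-\frac{\omega(t+\Lambda)^2}{2t\Lambda}\Big)=e^{-\omega(1+\cosh\xi)}\le e^{-2\omega-\omega\xi^2/2}.$$

*Step 2: a grid.* Let $h=\epsilon^2/\sqrt N$ and consider the points $\theta=e^{kh}$, $k\in\mathbb Z$. Since $\Lambda(\theta)/\theta$ is nondecreasing, the corresponding values of $\xi$ are at least $h$ apart. The probability that (6) fails somewhere on the grid is therefore at most
$$e^{-2\omega}\big(2+h^{-1}\sqrt{2\pi/\omega}\big)\le1.2\,\delta^2\le\delta/2,$$
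where we used $\omega\ge\log100$.

*Step 3: interpolation.* Suppose that (6) holds on the grid. Given $\theta$ with $g<1/2$, let $\theta'=\theta+d$ be the next grid point. Since $h\le\min(1,\alpha)/100$, we have $d\le2h\theta\le g/50$. Consequently $g(\theta')\le1.02g$, and by (5) the value of $B$ at $\theta'$ is at most $0.27g$. Lemma II.4(c) and (6) give
$$\hat\Lambda(\theta)\ge e^{-d}(\theta/\theta')^2\hat\Lambda(\theta')\ge e^{-3d}(1-1.3g)\Lambda(\theta)-1.02gt.$$
The right side is at least $(1-2g)\Lambda(\theta)-2gt$.

(b) By concavity, $\hat\Lambda-\Lambda\le\sum_{j,k}(X_{jk}-EX_{jk})/(1+\psi_j)$. The terms are independent, centered and at most $B$. Their variances sum to at most $B\sum_j\psi_j/(1+\psi_j)^2\le B\Lambda$. By Bernstein's inequality and (5), except with probability $e^{-\omega}\le\delta/2$, the sum is at most
$$\sqrt{2B\Lambda\omega}+B\omega/3\le g\sqrt{t\Lambda}+g^2t/6\le g(t+\Lambda).\qquad∎$$

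*Proof of Theorem II.3:* On the event of Lemma II.6(a), $s+\hat\Lambda\ge(1-2g)(s+\Lambda)$ for all $s\ge t$. Hence $\hat Q(s)\ge Q(s)$, and part (a) follows from Lemmas II.1 and II.5(a). Boundedness and Hoeffding's inequality give $\Gamma^*\le\min\{n,\sqrt{2nL}\}$. Together with Lemma II.5(a), this yields $\Gamma^*\le\hat\Gamma$.

For the upper bounds, fix $T>0$ with $g(T)\le1/4$. Let $\theta$ minimize $F(\theta)=(t+\Lambda(\theta))/\theta$ over $(0,T]$. This point does not depend on the observations.

For $\theta'>T$ we have $F(\theta')\ge\Lambda(T)/T=F(T)-t/T$, so $F(\theta)\le Q(t)+t/T$. Also $I(\theta)\le t$, so Lemma II.4(a) gives $t+\Lambda(\theta)\le2(1+T)t$. On the event of Lemma II.6(b),
$$\hat Q(t)\le F(\theta)\frac{1+g}{1-2g}\le F(\theta)(1+6g)\le Q(t)+\frac tT+12\alpha t(1+T)e^{T/2}.\tag{7}$$

Choose $T=\log(1+1/(4\alpha))$. Then $\alpha e^{T/2}=1/(8\sinh(T/2))$. Thus $g(T)\le1/4$, and the last term of (7) is at most $Ct/T$.

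If $\log N\le L+D$, then $\alpha^{-2}\ge cK$, so $T\ge c\log(1+\sqrt K)$. Otherwise $\alpha^{-2}\ge Nt/(2\log N)\ge ce^{L/2}$, so $T\ge cL$. In both cases
$$\hat Q(t)\le Q(t)+C\rho.\tag{8}$$
Part (b) now follows from Lemma II.5(b), and part (c) from Lemma II.4(b). ∎

We also obtain a sample-based counterpart of the a posteriori bounds in [2, Theorem II.6 and Corollary II.7]. It does not need Assumption A. Let $\rho_G$ denote $\rho$ with $\delta$ replaced by $\delta/G$.

**Corollary II.7** *Under Assumption B, fix $G$ nonzero vectors $\boldsymbol\kappa\in\mathbb R^n$ before seeing the observations. For each, compute $\hat\Gamma$ from the values $\kappa_j\eta_j^{(k)}/\|\boldsymbol\kappa\|_\infty$ with confidence parameter $\delta/G$, and put $\hat q(\boldsymbol\kappa)=\|\boldsymbol\kappa\|_\infty\hat\Gamma$. With probability at least $1-\delta$, all $G$ vectors satisfy*
$$q(\boldsymbol\kappa'\boldsymbol\eta)\le\hat q(\boldsymbol\kappa)\le q(\boldsymbol\kappa'\boldsymbol\eta)+C\|\boldsymbol\kappa\|_\infty\rho_G.$$

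*Proof:* Apply Theorem II.3(b) to the rescaled variables and take a union bound. ∎

With $\kappa_j=\hat a_jx_j$, a listed candidate $\mathbf x$ is certified whenever $b-\bar{\mathbf a}'\mathbf x\ge\hat q(\boldsymbol\kappa)$. The candidates may be, for example, the robust solutions for a fixed grid of budgets.

### C. The Price of Not Knowing the Distributions

A *rule* is a possibly randomized function $\tilde\Gamma$ of the observations. Let $R=R(n,N,\epsilon,\delta)$ be the infimum of all $\Delta$ for which some rule satisfies
$$P[\Gamma^*\le\tilde\Gamma\le\Gamma^*+\Delta]\ge1-\delta$$
for every choice of $n$ mean-zero distributions on $[-1,1]$.

**Theorem II.8** *(a) For all $n,N\ge1$ and $\epsilon,\delta\in(0,0.1]$,*
$$R\asymp\min\{n,\sqrt{nL},\rho\}.$$
*(b) Suppose $N\to\infty$, $\log N=o(L)$, $\log\log L=o(\log N)$, $D=O(L)$ and $n\ge L/\log N$. Then*
$$R=(1+o(1))\frac{\log(1/\epsilon)}{\log N}.$$
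*The rule $\hat\Gamma$ attains both upper bounds. Both lower bounds hold even for symmetric distributions on $\{-1,0,1\}$.*

Step 3 below adapts the Chebyshev moment-matching method that Wu and Yang [15] use for support size estimation.

*Proof:* The upper bound in (a) follows from Theorem II.3(b) and the definition of $\hat\Gamma$.

In (b) we have $\alpha^{-2}\asymp N$. Use (7) with $T=(1-\tau)\log N$ for fixed $\tau\in(0,1)$. Then $g(T)\to0$, and the last term of (7) is $o(L/\log N)$. By Lemma II.5(b), the excess is at most $(1+o(1))L/((1-\tau)\log N)$. Let $\tau\to0$.

For the lower bounds, let $\eta_j$ equal $1$ and $-1$ with probability $p_j/2$ each, and zero otherwise. Unspecified $p_j$ are zero. We use two facts.

(F1) $\Gamma^*$ is at most the number of nonzero $p_j$. If $m$ of the $p_j$ are at least $p$ and $(p/2)^m>\epsilon$, then $\Gamma^*\ge m$. For the latter, let $\boldsymbol\gamma$ be the indicator of those coordinates.

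(F2) Suppose two priors on the distributions give laws of the observations within total variation distance $1/4$. Suppose $\Gamma^*\le y_0$ with probability at least $1/2$ under the first, and $\Gamma^*\ge y_1$ surely under the second. Then $R\ge y_1-y_0$. Indeed, for a rule with $\Delta<y_1-y_0$, the event $\tilde\Gamma<y_1$ would have probability at least $0.45$ under the first prior and at most $0.1$ under the second.

*Step 1: one coefficient.* If $p_1=2\epsilon$, then $\Gamma^*=0$. If $p_1$ is slightly larger, then $\Gamma^*=1$. By (F2), $R\ge1$.

*Step 2: unobserved deviations.* For $1\le m\le n$, set
$$p_1=\dots=p_m=p=\min\{1/2,\ D/(4mN)\}.$$
All observations vanish with probability $(1-p)^{mN}\ge\sqrt\delta\ge2\delta$. On such observations a rule with tolerance $\Delta$ must return at most $\Delta$ with probability at least $1-\delta$, since it must work when $\boldsymbol\eta\equiv\mathbf0$. As $2\delta(1-\delta)>\delta$, it follows that $R$ is at least the value of $\Gamma^*$ for these $p_j$.

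Take $m=\min\{n,\lfloor L/(5\log(2+NL/D))\rfloor\}$. If $m\ge1$, then $m\le L$ gives $2/p\le(2+NL/D)^4$, so $(p/2)^m>\epsilon$. By (F1), $R\ge m$.

*Step 3: matching moments.* Fix an integer $d\ge1$, $\lambda\in(0,1]$ and $\tau\in(0,1/2]$. Put $p_0=\lambda\tanh^2(\tau/d)$. Transplant the Chebyshev polynomial of degree $d$ to $[p_0,\lambda]$. It equals $\pm1$ alternately at $d+1$ points $x_0,\dots,x_d$ of this interval, and has absolute value $\cosh2\tau$ at zero.

Lagrange interpolation gives weights $\ell_k$, of alternating sign, with $f(0)=\sum_k\ell_kf(x_k)$ whenever $\deg f\le d$. Therefore $\sum_k\ell_k=1$ and $\sum_k|\ell_k|=\cosh2\tau$. Writing $[x]$ for a point mass, the probability measures
$$\pi_0=\frac{[0]+\sum_k\ell_k^-[x_k]}{\cosh^2\tau},\qquad\pi_1=\frac{\sum_k\ell_k^+[x_k]}{\cosh^2\tau}$$
have the same moments up to order $d$.

Draw $p_1,\dots,p_m$ independently from $\pi_0$ or from $\pi_1$. Under $\pi_1$, all are at least $p_0$. Since $\pi_0(\{0\})\ge1-\tau^2$, under $\pi_0$ at most $2\tau^2m$ are nonzero with probability at least $1/2$. By (F1) and (F2),
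$$R\ge(1-2\tau^2)m,\tag{9}$$
provided that $(p_0/2)^m>\epsilon$ and the two laws of the observations are within distance $1/4$.

For one coefficient, a given sequence of $N$ observations with $k$ nonzero entries has probability $(p/2)^k(1-p)^{N-k}$. If $d=N$, the two laws therefore coincide. Take $d=N$, $\lambda=1$ and $\tau=1/2$, so that $2/p_0\le32N^2\le(2+N)^4$. Then (9) gives
$$R\ge\tfrac12\min\{n,\lfloor L/(5\log(2+N))\rfloor\}.$$

*Step 4: proof of (a).* Since $\min\{N,NL/D\}\le2K$, Steps 1–3 give
$$R\ge c\min\{n,\ 1+L/\log(2+K)\}.$$
Let $c_1<1/2$ be a small absolute constant. If $K\ge c_1$, the right side is at least $c\min\{n,\rho\}$. If $K<c_1$ and $n\le L/c_1$, it is at least $cn$.

In the remaining case $D\ge L$, so $D/N\ge L/(2K)$. Step 2 with $m=n$ has
$$V=np\ge\tfrac18\min\{n,L/K\}\ge L/(8c_1).$$
For $c_1$ small enough, Lemmas II.4(b) and II.5(b) give
$$R\ge z\sqrt V-t-C\ge\tfrac12z\sqrt V\ge c\min\{\sqrt{nL},L/\sqrt K\}.$$
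Since $\rho\le CL/\sqrt K$ for $K<1$, part (a) follows.

*Step 5: proof of (b).* In Step 3, fix $\tau$ and take
$$\lambda=\frac1{4N},\qquad d=\lceil\log_2(4L)\rceil,\qquad m=\Big\lfloor\frac{(1-\tau)L}{\log N}\Big\rfloor.$$
Expand the probabilities $(p/2)^k(1-p)^{N-k}$ in powers of $p$. Over all observation sequences, the absolute values of the coefficients of $p^i$ sum to $\binom Ni2^i\le(2N)^i$. The $i$th moments of $\pi_0$ and $\pi_1$ agree for $i\le d$ and differ by at most $\lambda^i$ otherwise. The total variation distance for all $m$ coefficients is therefore at most
$$m\sum_{i>d}(2N\lambda)^i=m2^{-d}\le1/4.$$
Moreover, $\log(2/p_0)=(1+o(1))\log N$, so eventually $(p_0/2)^m>\epsilon$. Apply (9) and let $\tau\to0$. ∎

Without Assumption A, the proof of Lemma II.1 shows that the smallest safe budget is $\Gamma^*_\pm=\sup_{\boldsymbol\gamma\in[-1,1]^n}q(\boldsymbol\gamma'\boldsymbol\eta)$. Define $R_\pm$ accordingly. The price is still dimension-free, but the logarithmic gain from additional observations disappears.

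**Proposition II.9** *For all $N\ge1$ and $\epsilon,\delta\in(0,0.1]$, we have $\sup_nR_\pm\asymp\rho+L$. The rule $\min\{n,\hat Q(t)+2t+9\}$ attains the upper bound.*

*Proof:* Lemmas II.4(b) and II.5, applied to the variables $\gamma_j\eta_j$ and to $\eta_j$, give
$$Q(t)-C\le\Gamma^*_\pm\le z\sqrt V+t/3+9\le Q(t)+2t+9.$$
The upper bound follows from $\hat Q(t)\ge Q(t)$ and (8). The lower bounds of Theorem II.8 carry over, because $\Gamma^*_\pm=\Gamma^*$ for symmetric distributions. In particular $\sup_nR_\pm\ge\max\{1,c\rho\}$.

Let $\zeta$ equal $1$ with probability $t/n$, equal $-1/2$ with probability $2t/n$, and vanish otherwise. Under prior 1, each $\eta_j$ has the distribution of $\zeta$ or of $-\zeta$, selected once by an independent fair coin. Under prior 0, each has the equal mixture of these two distributions. The observations can be coupled to agree unless some coefficient has two nonzero observations. That event has probability at most $nN^2(3t/n)^2\to0$.

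Put $f_1(\theta)=\varphi(\theta)+2\varphi(-\theta/2)$, and let $f_0$ be its even part. For $\theta>0$,
$$f_1(\theta)-f_0(\theta)=\sinh\theta-2\sinh(\theta/2)>0.$$
Hence the attained minima $k_i=\min_{\theta>0}(1+f_i(\theta))/\theta$ satisfy $k_1>k_0$.

As $n\to\infty$, $\Lambda$ tends to $tf_1$ for $n$ copies of $\zeta$, and to $tf_0$ for $n$ copies of the mixture. The convergence is locally uniform and includes derivatives. The roots of $I(\theta)=t$ therefore converge, and $Q(t)$ tends to $tk_1$ and $tk_0$, respectively.

Under prior 1, $\boldsymbol\gamma$ can undo the signs. Lemma II.5(b) and (F2) thus give $\sup_nR_\pm\ge(k_1-k_0)t-C$. Combined with $R_\pm\ge1$, this yields $\sup_nR_\pm\ge cL$. ∎

### D. Numerical Illustration

Let the $\eta_j$ be uniform on $[-1,1]$, with $\epsilon=\delta=0.05$ and $N=1$. By Hoeffding's inequality, $\sum_j(\eta_j^{(1)})^2\le n/3+5\sqrt n/3$ with probability above $0.99$.

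On this event we bound $\hat\Gamma$ using $\hat\Lambda(\theta)\le\varphi(\theta)\sum_j(\eta_j^{(1)})^2$, with $\theta=0.025$ for $n=10^4$ and $\theta=0.0028$ for $n=10^6$. The lower bounds on $Q(L)$ come from Lemma II.4(b).

**TABLE I. Certified budgets**

| $n$ | Exponential bound of [1], $\sqrt{2nL}$ | Bound of [2], exact distributions | $\hat\Gamma$, one observation per coefficient |
|---|---|---|---|
| $10^4$ | 245 | at least 138 | at most 119 |
| $10^6$ | 2448 | at least 1410 | at most 973 |

These gains concern long rows. For $n=10$, as in the tests of [2], the additive 9 makes the second bound of Theorem II.3(a) unhelpful, and the first needs a large $N$ to approach Theorem II.2.

## III. Inventory Control with QoS Constraints and Sampled Demands

Consider the single-item model of [2] over $H$ periods, with initial stock $x_1$ and orders fixed in advance. The demands $w_k=\bar w_k+\hat w_k\eta_k$ are independent, with known $\bar w_k>\hat w_k>0$ and mean-zero $\eta_k\in[-1,1]$. Let $0\le U_1\le\dots\le U_H$ be the cumulative orders, and put $\bar W_k=\sum_{j\le k}\bar w_j$.

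With unit ordering cost $c_o\ge0$ and holding cost $c_h>0$, the expectation of the objective in [2] is
$$c_oU_H+c_h\sum_{k=1}^H(x_1+U_k-\bar W_k).$$
The QoS constraints require $P[x_1+U_k<\sum_{j\le k}w_j]\le\epsilon$ for each $k$.

Suppose that $N$ independent demand trajectories have been observed. Apply Corollary II.7 to the $H$ vectors $(\hat w_1,\dots,\hat w_k,0,\dots,0)$ to obtain $\hat q_1,\dots,\hat q_H$, and set
$$\hat U_k=\max\Big\{0,\ \max_{i\le k}(\bar W_i+\hat q_i-x_1)\Big\}.\tag{10}$$

**Proposition III.1** *With probability at least $1-\delta$, plan (10) meets all QoS constraints, and its expected cost exceeds that of the best feasible fixed plan for the true distributions by at most*
$$C(c_o+c_hH)\,\rho_H\max_k\hat w_k.$$

*Proof:* Let $q_k=q(\sum_{j\le k}\hat w_j\eta_j)$. The $k$th QoS constraint is equivalent to $U_k\ge\bar W_k+q_k-x_1$. The cost increases in every $U_k$, so the best plan $U^*$ is (10) with $q_i$ in place of $\hat q_i$. Corollary II.7 gives feasibility and $0\le\hat U_k-U_k^*\le C\rho_H\max_j\hat w_j$ for all $k$. ∎

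For a comparison, take $x_1=0$, $\hat w_k=1$ and a common variance $\sigma^2>0$. Fix $\epsilon$, $\delta$ and the costs, and let $H$ grow. With one observed trajectory, the excess cost of (10) is $O(H\sqrt{\log H})$.

By Lemma II.4(b), a plan certified by [2, Theorem III.3] holds expected stock at least $\sigma\sqrt{2Lk}-L$ after period $k$. By Lemmas II.4(b) and II.5, the best plan holds at most $z\sigma\sqrt k+t+9$. The certified plan therefore has excess cost at least of order $H^{3/2}$, although it uses the exact distributions.

## IV. Conclusions

For independent bounded coefficients with known means, the benefits of distributional information can be obtained without learning the individual distributions. Under Assumption A and for $\epsilon,\delta\le0.1$, the smallest safe budget can be approached to within order $\min\{n,\sqrt{nL},\rho\}$ from $N$ observations per coefficient, and no rule does better in the worst case. Without Assumption A, the worst-case price over all $n$ has order $\rho+L$. We have not optimized the absolute constants, and the leading constant outside the regime of Theorem II.8(b) remains open.
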